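# A short proof that independence implication for labeled DAGs is coNP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A labeled directed acyclic graph (LDAG) is a Bayesian network structure whose edge labels list contexts in which an edge has no effect. Corander, Hyttinen, Kontinen, Pensar and Väänänen proved that it is coNP-hard to decide whether an LDAG implies a given independence statement. Their proof uses the soundness of CSI-separation, and through it the soundness of d-separation. We keep their graph and verify the reduction directly from the definitions, with no separation criterion. One direction uses a single coin toss. The other uses the fact that slopes multiply when affine maps are composed. The same calculation gives hardness for the marginal independence of two binary variables, also when only strictly positive distributions are admitted.

## 1. Introduction

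A Bayesian network [1] describes a joint distribution by a directed acyclic graph (DAG), in which each variable is independent of its non-descendants once its parents are known. Often a parent matters only some of the time. For example, the state of a heater may depend on a mode switch and on a temperature sensor, while the sensor is ignored whenever the switch is set to *manual*. Boutilier et al. [2] call this context-specific independence (CSI). The labeled DAGs (LDAGs) of Pensar et al. [3] record it by writing *manual* on the edge from the sensor to the heater.

The local statements of such a graph have consequences for variables that lie far apart. Without labels, these consequences can be recognized in polynomial time by d-separation. With labels, recognizing them is coNP-hard, as shown by Corander et al. [4, Theorem 10]. Their reduction turns a propositional formula into a directed path with one labeled edge per clause. For an unsatisfiable formula they pass to a subgraph for each truth assignment, apply the soundness theorem for CSI-separation [5, Theorem 5.3], and combine the cases. That theorem in turn rests on the soundness of d-separation [6].

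In this article we prove the hardness theorem without these tools. The graph is that of [4], and the simplification lies in showing that it works. Along a path of binary variables, the conditional expectation of each variable is an affine function of its predecessor, and a label says that the slope is zero. The slope between the two ends is the product of the individual slopes, so it vanishes identically when the formula is unsatisfiable. When the formula is satisfiable, a distribution on two points makes the ends dependent. The only theorem we import is the NP-completeness of 3-SAT. Section 2 gives the definitions. Section 3 contains the proof, its extension to marginal statements and positive distributions, and a comparison with the earlier argument.

Among related work, the closest is [4], which attributes the idea of its reduction to an exercise of Koller and Friedman on tree-structured conditional distributions [5, Exercise 5.10]. Tikka et al. [7] later reduced 3-SAT to the non-identifiability of causal effects in LDAGs. The ingredients of our verification are classical. Multiplying coefficients along a path goes back to Wright [8], and rules of this kind for binary Bayesian networks were studied by Danks and Glymour [9]. Counterexamples with two tuples are a standard device for database dependencies [10].

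## 2. Labeled graphs and implied independence

Let $X_1,\dots,X_m$ be random variables with finite outcome spaces. For a set $A$ of indices, $X_A$ is the corresponding tuple of variables and $e_A$ denotes a value of it. Inside probabilities we abbreviate the event $X_A=e_A$ by $e_A$.

**Definition 1 (Independence statements).** Let $A,B,C,S$ be disjoint sets of indices and fix a *context* $e_C$. A distribution $P$ satisfies $X_A\perp X_B\mid X_C=e_C,X_S$ if

$$P(e_A\mid e_B,e_C,e_S)=P(e_A\mid e_C,e_S)$$

for all $e_A,e_B,e_S$ with $P(e_B,e_C,e_S)>0$. When $C=\emptyset$ this is a *conditional independence* (CI) statement, written $X_A\perp X_B\mid X_S$. When also $S=\emptyset$ it is a *marginal* statement.

In particular, a statement holds whenever its context has probability zero.

**Definition 2 (LDAG, model, implication).** An LDAG consists of a DAG on the variables, with parent sets $\Pi_j$, and a *label* on each edge $X_i\to X_j$. The label is a possibly empty set of values of $X_{\Pi_j\setminus\{i\}}$. A distribution is a *model* of the LDAG if the following hold.

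- **(M)** Given its parents, each variable is independent of its remaining non-descendants.
- **(L)** $X_j\perp X_i\mid X_{\Pi_j\setminus\{i\}}=e$ for each edge $X_i\to X_j$ and each $e$ in its label.

The LDAG *implies* a statement if every model satisfies it.

Conditions (M) and (L) make up the set called $I_{loc}(G_L)$ in [4]. When an LDAG is the input of a decision problem, its labels are listed in full.

It is customary to consider LDAGs that are *regular*, meaning that no label contains all possible values, and *maximal*, meaning that any value added to a label would impose a new constraint [3, 4]. To check these conventions, and later to build positive models, we use the following observation.

**Remark 3.** Choose for each $j$ a table $p_j(e_j\mid e_{\Pi_j})$ of positive conditional probabilities, with one row for each value of the parents, and let $P=\prod_j p_j$. Summing out the descendants of $X_j$ in reverse topological order leaves $p_j$ times a function of the non-descendants. Hence $P$ satisfies (M). It satisfies the statement in (L) exactly when the rows of $p_j$ that extend $e$ are equal.

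## 3. Complexity of the implication problem

### 3.1. The hardness theorem

Binary variables take the values $0$ and $1$, so that $\mathbb E[Y\mid\cdot\,]=P(Y=1\mid\cdot\,)$. Equations between conditional expectations are asserted on outcomes of positive probability.

**Theorem 4.** [4] *It is coNP-hard to decide, given an LDAG and an independence statement, whether the LDAG implies the statement. This holds already for CI statements and regular, maximal LDAGs with binary variables, at most four parents per node, and at most one value per label.*

PROOF. Let $F=c_1\wedge\dots\wedge c_k$, $k\ge1$, be a formula in the variables $Z=(Z_1,\dots,Z_n)$, where the clause $c_i$ involves a triple $Z^i$ of distinct variables. Unsatisfiability of such formulas is coNP-complete [11].

As in [4], let $G_F$ have binary roots $Z_1,\dots,Z_n$, a path of binary nodes

$$Y_0\to Y_1\to\dots\to Y_k,$$

and edges from the three variables of $Z^i$ to $Y_i$. Label $Y_{i-1}\to Y_i$ by the one value of $Z^i$ that falsifies $c_i$, and leave all other labels empty. This LDAG is regular and can be built in polynomial time. It is maximal by Remark 3, since the label equates only one pair of rows in the table of $Y_i$, and all other pairs can be chosen unequal.

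We claim that $G_F$ implies $Y_k\perp Y_0\mid Z$ if and only if $F$ is unsatisfiable.

*Suppose that $z$ satisfies $F$.* Let $Z$ be constantly $z$, and let $Y_0=Y_1=\dots=Y_k$ be one fair coin. Condition (M) holds because the non-descendants of $Y_0$ are constant and every other variable is a function of its parents. Condition (L) holds because every context occurring in a label has probability zero. So this is a model, and it violates $Y_k\perp Y_0\mid Z$.

*Suppose that $F$ is unsatisfiable,* and take any model. By (M), and because every function of one bit is affine, there are functions $a_i,b_i$ for $i=1,\dots,k$ such that

$$\mathbb E[Y_i\mid Z,Y_0,\dots,Y_{i-1}]=\mathbb E[Y_i\mid Z^i,Y_{i-1}]=a_i(Z)+b_i(Z)\,Y_{i-1}.\tag{1}$$

Where $Z$ falsifies $c_i$, condition (L) makes the middle term equal to $\mathbb E[Y_i\mid Z^i]$, so there we take $b_i(Z)=0$. Taking expectations in (1) given $Z$ and $Y_0$ yields $\mathbb E[Y_i\mid Z,Y_0]=a_i(Z)+b_i(Z)\,\mathbb E[Y_{i-1}\mid Z,Y_0]$. Composing these $k$ affine maps, we obtain

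$$P(Y_k=1\mid Z,Y_0)=a(Z)+b_1(Z)\cdots b_k(Z)\,Y_0\tag{2}$$

for some function $a$. Every value of $Z$ falsifies some clause, so the product in (2) is identically zero. Thus $P(Y_k=1\mid Z,Y_0)$ is a function of $Z$ alone, which is the statement $Y_k\perp Y_0\mid Z$. □

### 3.2. Marginal statements, contexts and positive distributions

The passage from (1) to (2) does not use unsatisfiability. Equation (2) therefore measures the dependence between the ends of the path in every model of every $G_F$, and this settles several variants of the problem at once.

**Corollary 5.** *For the LDAGs described in Theorem 4, implication is also coNP-hard for statements of the form $U\perp V$, and for statements of the form $U\perp V\mid W=0$, where $U,V,W$ are single variables. These two problems and the problem of Theorem 4 remain coNP-hard if only strictly positive models are admitted.*

PROOF. By adding a variable to $Z$ we may assume that $Z_n$ occurs in no clause. Consider the three statements

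$$Y_k\perp Y_0\mid Z,\qquad Y_k\perp Y_0,\qquad Y_k\perp Y_0\mid Z_n=0.\tag{3}$$

If $F$ is unsatisfiable, every model has $P(Y_k=1\mid Z,Y_0)=a(Z)$. By (M), $Y_0$ is independent of $Z$. Hence $P(Y_k=1\mid Y_0)=\mathbb E[a(Z)]$. Likewise $P(Y_k=1\mid Y_0,Z_n=0)=\mathbb E[a(Z)\mid Z_n=0]$ whenever the context has positive probability. So all three statements hold.

If $F$ has $N>0$ satisfying assignments, regard $F$ and its clauses as functions with values in $\{0,1\}$. Let $Z_1,\dots,Z_n,Y_0$ be independent fair coins and put

$$P(Y_i=1\mid Z^i,Y_{i-1})=\tfrac13+\tfrac13\,c_i(Z)\,Y_{i-1}.$$

By Remark 3 this defines a strictly positive model. Here $b_i=c_i/3$, so the slope in (2) is $3^{-k}F(Z)$ and the first statement fails. Averaging over $Z$ gives

$$P(Y_k=1\mid Y_0=1)-P(Y_k=1\mid Y_0=0)=3^{-k}2^{-n}N>0.$$

The difference is the same given $Z_n=0$, since $F$ does not depend on $Z_n$. So all three statements in (3) fail in a strictly positive model. □

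### 3.3. Comparison with the proof by CSI-separation

CSI-separation deletes the edges whose labels cover a given context and then tests d-separation in the remaining graph. Its soundness involves two facts: that a model restricted to the context is Markov with respect to the smaller graph, and that d-separation in an arbitrary DAG entails independence. Equations (1) and (2) replace both facts, as well as the context-specific subgraphs and the combination of cases. In the satisfiable direction, [4] specifies conditional distributions for all values of $Z$. Fixing $Z$ at one satisfying assignment makes every label vacuous instead.

It is also useful to avoid the general soundness theorem because it requires care with zero probabilities.

**Example 1.** Take binary variables $W,U,V,T$, an edge $U\to V$, and edges from each of $W,U,V$ to $T$. Label both $U\to T$ and $V\to T$ by all values of the other parents in which $W=0$. Let $W$ be constantly $0$ and let $U=V=T$ be one fair coin. Condition (M) holds as in the proof of Theorem 4, and (L) holds because each of $U$ and $V$ determines $T$. In the context $W=0$ both labeled edges are deleted, which disconnects $T$ from $U$. Nevertheless $T\perp U\mid W=0$ is false.

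This is the familiar failure of the intersection property [1]. It shows that, for models defined by (M) and (L), the soundness of CSI-separation needs a further hypothesis such as positivity. The difficulty does not affect the reduction in [4], where at most one labeled edge enters each node. In the proof of Theorem 4 the question does not arise.

## 4. Conclusion

We derived the coNP-hardness of independence implication for LDAGs from 3-SAT using the graph of [4], a two-point distribution and one identity for conditional expectations. The identity also gave hardness for marginal statements, for statements with a one-variable context, and for strictly positive models. The argument provides a lower bound only. It does not decide whether the general problem belongs to coNP, or whether the axiom system proposed in [4] is complete.
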